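# The cost of making a quasi-monotone decision tree monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal classification a decision tree is often required to preserve the order of its inputs. One way to obtain such a tree is to induce a quasi-monotone tree and then repair it. In this report we determine how expensive the best possible repair can be, even if the original tree may be discarded altogether. A quasi-monotone tree of depth $d$ can always be replaced by a monotone tree of depth $2^d-1$, and this bound is exactly optimal. For a tree with $s$ leaves, the worst-case number of leaves after repair is $2^{\Theta(s)}$. For a fixed number $n$ of ordered attributes it is $s^{n/2+O(1)}$. The lower bounds need only two classes. They rest on a topological obstruction that all monotone extensions of the data have in common. We also show that the gap remains exponential in $s^{1/3}$ for datasets with fewer than $s$ elements.

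## 1 Introduction

A classification problem is ordinal when its attributes and classes take values in linearly ordered sets. Usually one then wants a monotone rule: improving an attribute should never lower the class. Standard tree induction does not guarantee this, even on monotone data [2].

Makino *et al.* [9] introduced quasi-monotone trees for two classes, as an intermediate step towards monotone trees. Potharst, Bioch and van Dordregt [12] extended the concept to $k$ classes, and Potharst and Bioch [11] give an algorithm for repairing a non-monotone tree. In the experiments of [12], quasi-monotone and monotone trees have comparable sizes. This suggests a question that does not seem to have been studied. *If a dataset has a small quasi-monotone tree, how large can its smallest monotone tree be?*

As an example, suppose a landlord has taken the four decisions of Table 1.

| applicant | *steady job* | *guarantor* | *clean record* | *decision* |
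|---|---|---|---|---|
| 1 | yes | no | no | reject |
| 2 | no | no | yes | reject |
| 3 | yes | no | yes | accept |
| 4 | no | yes | yes | accept |

Table 1: The rental dataset

A tree of depth 2 explains these decisions: with a steady job the record decides, and without one the guarantor decides. This tree is quasi-monotone. It is not monotone, since an applicant with a guarantor and a bad record is accepted until he finds a job. Every monotone tree for Table 1 has to ask some applicant all three questions. We will show that this is the case $d=2$ of a general phenomenon. Table 2 summarizes the main results.

| quasi-monotone tree | monotone tree that always exists | what may be unavoidable |
|---|---|---|
| depth $d$ | depth $2^d-1$ | depth $2^d-1$ |
| $s=2^d$ leaves | $2^{s-1}$ leaves | $(3/2)^{s/4}$ leaves |
| $s$ leaves, $n$ attributes ($n$ fixed) | $O(s^{n/2})$ leaves | $\Omega(s^{\lfloor n/2\rfloor-2})$ leaves |

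Table 2: The cost of monotonicity for two classes

The closest earlier lower bounds that we know concern the local monotonicity filters of Saks and Seshadhri [13], which correct a function given as a black box. Bhattacharyya *et al.* [4] and Awasthi *et al.* [1] show that such filters need a number of lookups exponential in the dimension. Their arguments use the fact that the lookups behind two comparable answers must overlap. For trees, this type of argument bounds the number of attribute values needed to justify a decision. In Section 4 we will see that for our datasets of depth $d$ this number can be as small as $O(2^{d/2})$, so a different method is needed. Benson *et al.* [3] prove exponential increases in depth and size for the hazard-free extension of a Boolean function. That extension is a single prescribed function, whereas we have to exclude all monotone extensions at once.

Our starting point is the theorem of Kahn, Saks and Sturtevant [8] that a non-evasive simplicial complex is acyclic. We construct a cycle, consisting of negative examples, that no monotone extension can fill. In a similar spirit, Chase *et al.* [5] use topology to exclude all small extremal extensions of a concept class. For a fixed number of attributes we also adapt a random construction of Chen *et al.* [7] and use a partition due to Overmars and Yap [10].

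## 2 Repairs of classification rules

We use the terminology of [12]. The input space $X=X_1\times\dots\times X_n$ is a product of linear orders, ordered coordinatewise. The set $C$ consists of $k$ linearly ordered classes. A rule $f:X\to C$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$.

A *dataset* $\mathcal D=(D,\lambda)$ is a finite set $D\subseteq X$ with a labeling $\lambda:D\to C$. All datasets in this report are monotone, which means that $\lambda$ preserves the order. An *extension* of $\mathcal D$ is a rule $f$ that agrees with $\lambda$ on $D$. It is *quasi-monotone* if $f(x)\le f(y)$ whenever $x\le z\le y$ for some $z\in D$.

Our trees are binary and univariate. A node sends $x$ to the left if $x_i<c$ and to the right if $x_i\ge c$. The inputs that reach a leaf form a *box*, i.e. a product of intervals, and we remove branches that no input reaches. We write $f$ both for a tree and for its rule. A (quasi-)monotone tree *for* $\mathcal D$ is a tree whose rule is a (quasi-)monotone extension of $\mathcal D$.

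Every rule $f$ lies between the two monotone rules
$$\check f(x)=\min\{f(y):y\ge x\},\qquad \hat f(x)=\max\{f(y):y\le x\}.$$
By Lemma 4 of [12], an extension $f$ of $\mathcal D$ is quasi-monotone if and only if
$$\check f(x)=\hat f(x)\quad\text{for all }x\in D.\tag{1}$$

**Definition 1** A *repair* of $f$ is a monotone rule $g$ with $\check f\le g\le\hat f$. If $X$ is finite and $C=\{0,1\}$, we put
$$P_f=\{x:\check f(x)=1\},\qquad N_f=\{x:\hat f(x)=0\},$$
and we let $\mathcal D_f$ be the dataset with label 1 on $P_f$ and label 0 on $N_f$.

**Lemma 1**

*a) If $f$ is a quasi-monotone extension of $\mathcal D$, then every repair of $f$ is a monotone extension of $\mathcal D$.*

*b) Let $X$ be finite and $C=\{0,1\}$. Then $\mathcal D_f$ is a monotone dataset, $f$ is a quasi-monotone extension of it, and its monotone extensions are exactly the repairs of $f$.*

*c) If $F=f\circ\varphi$ for an order-preserving map $\varphi$, then every repair $G$ of $F$ satisfies $\check f\circ\varphi\le G\le\hat f\circ\varphi$.*

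**Proof:** a) By (1), a repair agrees with $f$ on $D$.

b) The set $P_f$ is closed upwards, $N_f$ is closed downwards, and the two are disjoint. On their union $\check f=f=\hat f$. Furthermore, $\check f\le g\le \hat f$ says precisely that $g=1$ on $P_f$ and $g=0$ on $N_f$.

c) If $y\ge x$, then $\varphi(y)\ge\varphi(x)$, so $F(y)\ge\check f(\varphi(x))$. Hence $\check F\ge\check f\circ\varphi$. In the same way $\hat F\le\hat f\circ\varphi$. □

For the upper bounds we will use the repair $\hat f$. For a leaf $L$ of a tree $f$, let $O_L$ be the set of inputs that satisfy the conditions $x_i\ge c$ of all right turns on the path to $L$. Every input above a point of $L$ belongs to $O_L$. Conversely, if $x\in O_L$ and $y\in L$, then the coordinatewise minimum of $x$ and $y$ is a point of $L$ below $x$. Thus
$$\hat f(x)=\max\{\text{class of }L: x\in O_L\}.\tag{2}$$

## 3 Depth and size of monotone trees

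Our first result says that the obvious repair, which asks every question in the tree, can be optimal in depth.

**Theorem 1**

*a) If a dataset has a quasi-monotone tree with $s$ leaves, then it has a monotone tree of depth at most $s-1$, hence with at most $2^{s-1}$ leaves. In particular, a quasi-monotone tree of depth $d$ yields a monotone tree of depth at most $2^d-1$.*

*b) Let $d\ge2$ and $s=2^d$. There is a two-class dataset on $\{0,1\}^{s-1}$ that has a quasi-monotone tree of depth $d$ with $s$ leaves, while every monotone tree for it has depth at least $2^d-1$ and at least $(3/2)^{s/4}$ leaves.*

The proof needs a definition and four lemmas. As usual, a rule on $\{0,1\}^V$ is called *evasive* if it has no tree of depth less than $|V|$.

**Definition 2** Let $V$ be a nonempty finite set of binary attributes. A tree on $\{0,1\}^V$ is *free* if each attribute is tested at exactly one node, each leaf that is a left child has class 0, and each leaf that is a right child has class 1.

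So a free tree outputs the answer to its last question. It can have any shape.

We add subsets of $\{0,1\}^V$ modulo 2, and put $\langle A,B\rangle=|A\cap B|\bmod 2$. For a point $x$, let $\partial\{x\}$ consist of the points obtained by changing one 1 of $x$ into 0. Let $\delta\{x\}$ consist of those obtained by changing one 0 into 1. We extend $\partial$ and $\delta$ additively. Two coordinates can be changed in two orders, and $y\in\partial\{x\}$ is equivalent to $x\in\delta\{y\}$. Therefore
$$\partial\partial A=\delta\delta A=\emptyset,\qquad\langle\partial A,B\rangle=\langle A,\delta B\rangle.\tag{3}$$
For products over disjoint sets of attributes we have
$$\partial(A\times A')=\partial A\times A'+A\times\partial A',\qquad \langle A\times A',B\times B'\rangle=\langle A,B\rangle\langle A',B'\rangle,\tag{4}$$
and the first identity also holds for $\delta$. If $V$ is empty, the cube is a single point, which both operators send to $\emptyset$.

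The first lemma is due to Kahn, Saks and Sturtevant [8]. We include a proof of the form that we need.

**Lemma 2** *Let $g:\{0,1\}^V\to\{0,1\}$ be monotone and not evasive. If $Z\subseteq g^{-1}(0)$ and $\partial Z=\emptyset$, then $Z=\partial Y$ for some $Y\subseteq g^{-1}(0)$.*

**Proof:** We use induction on $|V|$, which is at least 1. If $g$ is constant, let $w$ be any attribute. Otherwise let $w$ be the root attribute of a tree for $g$ of depth less than $|V|$. With $w$ as the first coordinate, write $Z=\{0\}\times Z_0+\{1\}\times Z_1$. By (4), the condition $\partial Z=\emptyset$ gives $Z_1=\partial Z_0$.

If $g$ is constantly 1, take $Y=\emptyset$. If it is constantly 0, take $Y=\{1\}\times Z_0$.

In the remaining case, the restrictions $g_0\le g_1$ of $g$ to $w=0$ and $w=1$ are not evasive. Since $\partial Z_1=\emptyset$, induction gives $Z_1=\partial Y_1$ with $Y_1\subseteq g_1^{-1}(0)\subseteq g_0^{-1}(0)$. Now $Z_0+Y_1\subseteq g_0^{-1}(0)$ and $\partial(Z_0+Y_1)=\emptyset$. So induction also gives $Z_0+Y_1=\partial Y_0$ with $Y_0\subseteq g_0^{-1}(0)$. The set $Y=\{0\}\times Y_0+\{1\}\times Y_1$ lies in $g^{-1}(0)$, and
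$$\partial Y=\{0\}\times(\partial Y_0+Y_1)+\{1\}\times\partial Y_1=Z.\qquad\square$$

The next lemma says that the negative and the positive examples of a free tree are linked.

**Lemma 3** *For every free tree $f$ there are sets $A,B$ with*
$$\partial A\subseteq N_f,\qquad \delta B\subseteq P_f,\qquad\langle\partial A,B\rangle=1.$$

**Proof:** We use induction on the number of attributes. Let $f_0$ and $f_1$ be the left and right subtrees. Write an input as $(w,x,y)$, where $w$ is the root attribute and $x$ and $y$ are the attributes of $f_0$ and $f_1$.

In the cube of $f_0$ there are sets $Z_0,B_0$ with
$$\partial Z_0=\emptyset,\quad Z_0\subseteq N_{f_0},\quad\delta B_0\subseteq P_{f_0},\quad\langle Z_0,B_0\rangle=1.$$
Indeed, if $f_0$ is a leaf, it has class 0 and we take the one-point cube for both sets. Otherwise we take $A_0,B_0$ from the induction hypothesis and put $Z_0=\partial A_0$.

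Likewise, in the cube of $f_1$ there are sets $A_1,U_1$ with
$$\delta U_1=\emptyset,\quad U_1\subseteq P_{f_1},\quad\partial A_1\subseteq N_{f_1},\quad\langle A_1,U_1\rangle=1.$$
If $f_1$ is a leaf, it has class 1 and we again take the one-point cube. Otherwise we take $A_1,B_1$ from the induction hypothesis, put $U_1=\delta B_1$ and use (3).

Now define
$$A=\{1\}\times Z_0\times A_1,\qquad B=\{0\}\times B_0\times U_1.$$
By (4),
$$\partial A=\{0\}\times Z_0\times A_1+\{1\}\times Z_0\times\partial A_1,$$
$$\delta B=\{1\}\times B_0\times U_1+\{0\}\times\delta B_0\times U_1.$$
An input below a point of the first term of $\partial A$ is sent to $f_0$, where it gets class 0. An input below a point of the second term gets class 0 from both subtrees. Hence $\partial A\subseteq N_f$.

An input above a point of the first term of $\delta B$ is sent to $f_1$, where it gets class 1. An input above a point of the second term gets class 1 from both subtrees. Hence $\delta B\subseteq P_f$.

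Finally, only the first term of $\partial A$ can meet $B$, so $\langle\partial A,B\rangle=\langle Z_0,B_0\rangle\langle A_1,U_1\rangle=1$. □

**Lemma 4** *Let $g$ be a repair of a free tree. Then*

*a) $g$ is evasive;*

*b) for every division of the attributes into two groups $x$ and $z$, there is a value of $x$ for which $z\mapsto g(x,z)$ is evasive.*

**Proof:** a) Take $A,B$ from Lemma 3. Then $g=0$ on $\partial A$ and $g=1$ on $\delta B$. If $g$ were not evasive, Lemma 2 would give $\partial A=\partial Y$ with $Y\subseteq g^{-1}(0)$. As $Y$ and $\delta B$ are disjoint, we would get
$$1=\langle\partial A,B\rangle=\langle\partial Y,B\rangle=\langle Y,\delta B\rangle=0.$$

b) Otherwise we could read all of $x$ and then finish without reading all of $z$, contrary to a). □

To pass from depth to size we use a standard type of restriction argument, see for instance [6]. An *edge* of a product of linear orders $H$ is a pair $e=(e(0),e(1))$ of points with $e(0)<e(1)$. A box *cuts* $e$ if it contains exactly one of the two points. Given edges $e_1,\dots,e_t$, a choice $\omega\in\{1,\dots,t\}^m$ and $z\in\{0,1\}^m$, we write
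$$e_\omega(z)=(e_{\omega_1}(z_1),\dots,e_{\omega_m}(z_m))\in H^m.$$

**Lemma 5** *Suppose that no box of $H$ cuts more than two of $e_1,\dots,e_t$. Let $G$ be a rule on an input space $X'\times H^m$. Suppose that for every $\omega$ there is an $x\in X'$ for which $z\mapsto G(x,e_\omega(z))$ is evasive. Then every tree for $G$ has at least $(t/2)^m$ leaves.*

**Proof:** Fix a tree for $G$, a choice $\omega$ and the corresponding $x$. On the inputs $(x,e_\omega(z))$, each test is either constant or reads one bit $z_i$. By evasiveness, one of these inputs follows a path on which all $m$ bits are read. Let $L'\times L_1\times\dots\times L_m$ be the leaf at the end of this path, and assign $\omega$ to it. Then $L_i$ cuts $e_{\omega_i}$ for each $i$. So at most $2^m$ of the $t^m$ choices are assigned to any one leaf. □

**Proof of Theorem 1:** a) By Lemma 1a, the rule $\hat f$ of a quasi-monotone tree $f$ is a monotone extension. By (2), it is determined by the outcomes of the $s-1$ tests of $f$.

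b) Let $f$ be the complete free tree of depth $d$, and take the dataset $\mathcal D_f$. By Lemma 1b, $f$ is quasi-monotone for it, and every monotone tree $G$ for it is a repair of $f$. By Lemma 4a, the depth of $G$ is at least $2^d-1$.

The tree $f$ ends in $m=s/4$ subtrees of depth 2. Each is a copy of the rule $h$ on $H=\{0,1\}^3$ given by $h(0,a,b)=a$ and $h(1,a,b)=b$. Thus
$$f(x,y_1,\dots,y_m)=f'(x,h(y_1),\dots,h(y_m)),$$
where $f'(x,z)$ is the complete free tree of depth $d-1$. Consider the edges
$$e_1=(100,101),\qquad e_2=(001,101),\qquad e_3=(001,011).$$
Their lower ends lie in $N_h$ and their upper ends in $P_h$. A box that cuts all three would contain $100$ and $001$ but not $101$, or else $101$ and $011$ but not $001$. Both are impossible, because boxes are closed under coordinatewise maximum and minimum.

Fix $\omega$. If $(y_1,\dots,y_m)\ge e_\omega(z)$, then $h(y_i)\ge z_i$ for all $i$. So $(x,z)\in P_{f'}$ implies $(x,e_\omega(z))\in P_f$. In the same way $(x,z)\in N_{f'}$ implies $(x,e_\omega(z))\in N_f$. Hence $(x,z)\mapsto G(x,e_\omega(z))$ is a repair of $f'$. By Lemmas 4b and 5, $G$ has at least $(3/2)^m$ leaves. □

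## 4 Example

The landlord's tree is the rule $h$ of the last proof, with $w$ for the job, $a$ for the guarantor and $b$ for the record. The construction of Lemma 3 gives $A=\{101\}$ and $B=\{001\}$. Then $\partial A=\{100,001\}$ consists of the two rejected applicants of Table 1, and $\delta B=\{101,011\}$ of the two accepted ones.

Only the inputs $010$ and $110$ are left undecided by the data. So there are three monotone extensions:
$$b\wedge(w\vee a),\qquad \mathrm{majority}(w,a,b),\qquad a\vee(w\wedge b).$$
Each of them needs depth 3.

The first and last of these formulas can be used recursively. For a free tree with root $w$ and subtrees $f_0,f_1$ we have $\check f=\check f_1\wedge(w\vee\check f_0)$ and $\hat f=\hat f_0\vee(w\wedge\hat f_1)$. So if $g_0,g_1$ are repairs of the subtrees, then
$$\check f\ \le\ g_1\wedge(w\vee g_0)\ \le\ g_0\vee(w\wedge g_1)\ \le\ \hat f,$$
and both middle rules are repairs of $f$.

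Suppose that in $g_0$ and $g_1$ every acceptance can be justified by $\alpha\ge1$ attribute values, and every rejection by $\beta\ge 1$ values. For the two repairs of $f$ these numbers are at most $(2\alpha,\beta+1)$ and $(\alpha+1,2\beta)$ respectively. By alternating the formulas from level to level, we obtain a repair of the complete free tree in which every decision has a justification of length $O(2^{d/2})$. Nevertheless, Lemma 4 shows that any tree for it must sometimes read all $2^d-1$ attributes.

## 5 A fixed number of ordered attributes

Ordinal datasets often have few attributes, each with many values. If $n$ is fixed, the tests of a tree with $s$ leaves span a grid with $O(s^n)$ cells, so the cost of repair is polynomial. The true exponent is about half that of the grid.

**Theorem 2**

*a) If a dataset with $n$ attributes and $k$ classes has a quasi-monotone tree with $s$ leaves, then it has a monotone tree with at most*
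$$(n+1)!\;s^{n/2}\,\bigl(1+n\min(k,\sqrt s)\bigr)$$
*leaves.*

*b) For every $n\ge6$ there is a $c_n>0$ with the following property. For every $s\ge1$ there is a two-class dataset with $n$ attributes that has a quasi-monotone tree with at most $s$ leaves, while every monotone tree for it has at least $c_n s^{\lfloor n/2\rfloor-2}$ leaves.*

For b) we use the *comb*. This is the free tree on the attributes $\xi_1,\dots,\xi_m,z_1,\dots,z_m$ that looks for the first $i$ with $\xi_i=1$ and outputs $z_i$. If there is no such $i$, it outputs 0.

We will replace each $z_i$ by a staircase in two ordered attributes. Together with the $\xi_i$ this takes $3m$ attributes and gives only the exponent $n/3$. The next two lemmas allow four attributes to do the work of all the $\xi_i$.

**Definition 3** A *pattern* is a finite nonempty set of points in the plane, no two on a horizontal or vertical line, in which each point has a *type*. An *isomorphism* of patterns is a bijection that preserves the types and the order in both coordinates. A *window* of a pattern is its intersection, possibly empty, with an axis-parallel rectangle.

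Isomorphisms preserve windows, and a window of a window is again a window.

Chen *et al.* [7] prove that for all $r$ and $p$ there is a planar point set in which every $r$-colouring has a monochromatic window of $p$ points. We adapt their method of choosing the heights in successive random rounds, so as to prescribe the window completely.

**Lemma 6** *For every pattern $\Pi$ and every $r\ge1$ there is a pattern $\Omega$, with the same set of types, such that the following holds. For every colouring of $\Omega$ with $r$ colours there is a window isomorphic to $\Pi$ in which points of equal type have equal colours.*

**Proof:** Let the points of $\Pi$, from left to right, have types $\tau_1,\dots,\tau_p$ and vertical ranks $\sigma(1),\dots,\sigma(p)$. A *batch* is a set of $p$ points whose types are $\tau_1,\dots,\tau_p$ in some order. Put $K=pr^p+p$ and $\varepsilon=K^{-pK}$. Choose an integer $R\ge1$ with $\varepsilon R>pK\ln r$.

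Take $pK^R$ points with horizontal coordinates $1,2,\dots$, and give them the types $\tau_1,\dots,\tau_p$ periodically. We choose their heights in $R$ rounds. Before round $j$, the points are distributed over $K^{j-1}$ horizontal strips. Each strip contains $K^{R-j+1}$ batches, each lying entirely to the left of the next.

In round $j$ we divide the batches of every strip into *groups* of $K$ consecutive ones. This gives $K^{R-1}$ groups in total. For each group we choose, independently and uniformly, a partition of its $pK$ points into $K$ batches numbered $1,\dots,K$. We then divide every strip into $K$ substrips, and put batch $i$ of each of its groups into the $i$-th substrip from below. This preserves the stated arrangement. After the last round we give the points distinct heights within their strips.

Fix a colouring of the $pK^R$ points. We claim that every group has a *favourable* partition, meaning one that produces the required window whatever the other choices are.

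Let the *signature* of a batch record, for each type, the colour of its leftmost point of that type. There are at most $r^p$ signatures. So among the first $pr^p$ batches of the group there are $p$ with the same signature. Let $y_i$ be the leftmost point of type $\tau_i$ in the $i$-th of these. The points $y_1,\dots,y_p$ run from left to right, and those of equal type have equal colours.

For each $i$, exchange $y_i$ with a point of type $\tau_i$ from the $i$-th of the last $p$ batches of the group. Give the number $\sigma(i)$ to the batch that now contains $y_i$, and number the other batches arbitrarily. From this group, the lowest $p$ substrips then receive only $y_1,\dots,y_p$ and points to the right of $y_p$. The other groups of the strip lie outside the horizontal range from $y_1$ to $y_p$. Hence $\{y_1,\dots,y_p\}$ is a window isomorphic to $\Pi$, which proves the claim.

A group has at most $K^{pK}$ numbered partitions. So, conditionally on all earlier choices, it chooses a favourable one with probability at least $\varepsilon$. The probability that some colouring lacks the required window is therefore at most
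$$r^{pK^R}(1-\varepsilon)^{RK^{R-1}}\le\exp\bigl(K^{R-1}(pK\ln r-\varepsilon R)\bigr)<1.\qquad\square$$

Let $\mathcal F$ be a finite partially ordered set. We call a map $\Gamma$ from the windows of a pattern to $\mathcal F$ *decreasing* if $W\subseteq W'$ implies $\Gamma(W)\ge\Gamma(W')$.

**Lemma 7** *For every $m\ge 1$ and every finite $\mathcal F$ there is a pattern $\Omega$ with types $1,\dots,m$ such that the following holds. For every decreasing $\Gamma$ there are windows $W_S$, one for each $S\subseteq\{1,\dots,m\}$, such that the set of types in $W_S$ is $S$ and*
$$S\subseteq T\ \Rightarrow\ \Gamma(W_S)\ge\Gamma(W_T).\tag{5}$$

Note that the windows $W_S$ themselves need not be nested.

**Proof:** For $j=m,m-1,\dots,1$ we construct a pattern $\Omega_j$ whose types are all the $j$-element subsets of $\{1,\dots,m\}$. The *support* of a window is the union of the types of its points. We will ensure that for every decreasing $\Gamma$ there are windows $W_S$ of $\Omega_j$ with support $S$, for all $|S|\ge j$, that satisfy (5). For $\Omega_m$ we take a single point.

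Suppose that $\Omega_{j+1}$ is given, with $j\ge1$. Replace each of its points, say of type $T$, by $j+1$ points very close to it, whose types are the $j$-element subsets of $T$. Call the result $\Pi$. Each window $W$ of $\Omega_{j+1}$ turns into a window $W^*$ of $\Pi$ with the same support, and $W\mapsto W^*$ preserves inclusion. Let $\Omega_j$ be given by Lemma 6, applied to $\Pi$ and $r=|\mathcal F|$.

Let $\Gamma$ be decreasing on the windows of $\Omega_j$. Colour each point $y$ with $\Gamma(\{y\})$, and identify $\Pi$ with the window provided by Lemma 6. For $|S|=j$, let $W_S$ consist of one point of type $S$ in $\Pi$. For the larger sets, apply the property of $\Omega_{j+1}$ to the decreasing map $W\mapsto\Gamma(W^*)$. This gives windows $V_T$ for $|T|\ge j+1$, and we put $W_T=V_T^*$.

By transitivity, it remains to check (5) for $S\subset T$ with $|S|=j$ and $|T|=j+1$. The window $V_T$ contains a point of type $T$, so $W_T$ contains a point $y\in\Pi$ of type $S$. All such points have the same colour. Therefore $\Gamma(W_T)\le\Gamma(\{y\})=\Gamma(W_S)$.

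Finally, take $\Omega=\Omega_1$ and $W_\emptyset=\emptyset$. □

**Proof of Theorem 2:** a) We compute $\hat f$ from (2), using the partition of Overmars and Yap [10]. Each set $O_L$ is defined by at most one condition $x_i\ge a_i(L)$ per attribute. On a given box, call $L$ *open in attribute $i$* if this condition is present and not constant on the box.

We split $X$ in $n$ stages, where stage $i$ tests only attribute $i$. After stage $i$, every box will have two properties:

- each $L$ is open in at most one of the attributes $1,\dots,i$;
- in each of these attributes at most $\sqrt s$ leaves are open.

To treat a box at stage $i$, sort the values $a_i(L)$, with multiplicities. Cut at every $\lceil\sqrt s\,\rceil$-th value. Cut also at $a_i(L)$, if present, for each $L$ that is open in an earlier attribute. The first set of cuts leaves at most $\lceil\sqrt s\,\rceil-1$ leaves open in attribute $i$ on each piece. The second set ensures that none of these is open in an earlier attribute. The number of pieces is at most $\sqrt s+(i-1)\sqrt s+1\le(i+1)\sqrt s$. So we end with at most $(n+1)!\,s^{n/2}$ boxes.

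On such a box, each condition $x\in O_L$ is constant or is a single test, and there are at most $n\sqrt s$ of these tests. Among tests with the same attribute and the same class we need only the weakest, which leaves at most $nk$. Ask the remaining tests in order of decreasing class, and stop at the first that succeeds. This determines the maximum in (2), with at most $1+n\min(k,\sqrt s)$ leaves per box. Lemma 1a completes this part.

b) Put $m=\lfloor n/2\rfloor-2$. We use $2m+4$ attributes. For odd $n$ we add an attribute that is constant on the data, which does not change the minimal tree sizes.

Let $\mathcal F$ be the set of all Boolean functions on $\{0,1\}^m$, ordered pointwise, and take $\Omega$ from Lemma 7. We may assume that $\Omega\subseteq\{1,\dots,M\}^2$, where $M\ge2$ depends only on $n$.

Let $X'=\{1,\dots,M\}^4$. A point $x\in X'$ describes the rectangle
$$[x_1,\,M+1-x_2]\times[x_3,\,M+1-x_4],$$
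which is empty if one of the intervals is reversed. Put $\xi_i(x)=1$ if this rectangle contains no point of $\Omega$ of type $i$, and $\xi_i(x)=0$ otherwise. Raising $x$ shrinks the rectangle, so $\xi_i$ is monotone.

For a nonempty window $W$, let $x(W)$ describe the smallest rectangle containing $W$. Put $x(\emptyset)=(M,M,M,M)$. Then $W\subseteq W'$ implies $x(W)\ge x(W')$. Moreover, $\xi_i(x(W))=0$ exactly when type $i$ occurs in $W$.

For $t\ge1$, let $H=\{0,\dots,t-1\}\times\{0,\dots,t\}$. Define the staircase $\eta:H\to\{0,1\}$ by $\eta(u,v)=1$ if and only if $u+v\ge t$. Let $f$ be the comb, and define on $X'\times H^m$
$$F=f\circ\varphi,\qquad \varphi(x,y_1,\dots,y_m)=(\xi(x),\eta(y_1),\dots,\eta(y_m)).$$
A tree for $F$ first determines $x$. It then evaluates at most one staircase, by determining $u$ and making one test on $v$. This tree has at most $2M^4t$ leaves, and it is quasi-monotone for $\mathcal D_F$ by Lemma 1b.

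Now let $G$ be a monotone tree for $\mathcal D_F$, so that $G$ is a repair of $F$. Consider the edges
$$e_j=\bigl((j-1,\,t-j),\ (j-1,\,t-j+1)\bigr),\qquad j=1,\dots,t.$$
They satisfy $\eta(e_j(0))=0$ and $\eta(e_j(1))=1$. A box $I\times J$ can cut $e_j$ only if the interval $J$ contains exactly one of $t-j$ and $t-j+1$. This happens for at most two values of $j$.

Fix $\omega$, and let $\Gamma(W)\in\mathcal F$ be the function $z\mapsto G(x(W),e_\omega(z))$. Since $G$ is monotone, $\Gamma$ is decreasing. Take the windows $W_S$ of Lemma 7, and define for $\xi,z\in\{0,1\}^m$
$$g(\xi,z)=\Gamma(W_S)(z),\qquad\text{where }S=\{i:\xi_i=0\}.$$
The rule $g$ is monotone in $z$ because $G$ is, and monotone in $\xi$ by (5). We also have $\varphi(x(W_S),e_\omega(z))=(\xi,z)$, so Lemma 1c gives $\check f\le g\le\hat f$. Thus $g$ is a repair of the comb. By Lemma 4b, one of the functions $\Gamma(W_S)$ is evasive. As this holds for every $\omega$, Lemma 5 shows that $G$ has at least $(t/2)^m$ leaves.

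For $s\ge2M^4$, take $t=\lfloor s/(2M^4)\rfloor\ge s/(4M^4)$. This gives the assertion with $c_n=(8M^4)^{-m}$. For smaller $s$ we have $c_ns^m<1$, and a dataset with one element suffices. □

## 6 Small datasets

The datasets $\mathcal D_f$ used so far are much larger than their quasi-monotone trees. A large gap also occurs for datasets that are smaller than their trees. The proof is a count of incidences, similar to those used for two-step spanners in [4].

**Theorem 3** *For every odd prime $q$ there is a two-class dataset with binary attributes and $2q^3$ elements that has a quasi-monotone tree with $2q^3+q^2+1$ leaves, while every monotone tree for it has at least $2^{(q+1)/2}$ leaves.*

**Proof:** Consider the $q^2$ points and the $q^2$ non-vertical lines of the affine plane over the field with $q$ elements. Each line has $q$ points, and two points lie on at most one line. For every point $a$ we take attributes $x_a$, $u_{a,1},\dots,u_{a,q}$ and $v_{a,1},\dots,v_{a,q}$. For each point $a$, line $\ell$ and index $1\le j\le q$, the dataset contains:

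- an element $\alpha(a,j)$ of class 1, whose ones are $x_a$, all $u_{a,i}$, and the $v_{b,j}$ with $b\ne a$;
- an element $\beta(\ell,j)$ of class 0, whose zeros are the $x_b$ with $b\notin\ell$, the $u_{b,j}$ with $b\in\ell$, and all $v_{b,i}$ with $b\in\ell$.

Let $f$ be the tree that looks for the first point $b$ with $x_b=1$ and then outputs
$$h_b=v_{b,1}\vee\dots\vee v_{b,q}\vee(u_{b,1}\wedge\dots\wedge u_{b,q}).$$
If there is no such point, it outputs 0. This tree has $q^2(2q+1)+1$ leaves. At $\alpha(a,j)$ we have $x_a=1$ and all $h_b=1$, so $\alpha(a,j)\in P_f$. At $\beta(\ell,j)$ we have $h_b=0$ whenever $x_b=1$, so $\beta(\ell,j)\in N_f$. Hence the dataset is monotone, and $f$ is quasi-monotone for it by (1).

Put $\rho=(q-1)/2$, and suppose that a monotone tree $g$ for the dataset has fewer than $2^{\rho+1}$ leaves. After we fix any set of attributes, the restricted tree has a leaf of depth at most $\rho$.

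For a point $a$, leave the $v_{b,i}$ with $b\neq a$ free, and fix the other attributes as in the elements $\alpha(a,j)$. Take a leaf of depth at most $\rho$. For some $j$, its path tests none of the $v_{b,j}$. So the largest input in this leaf lies above $\alpha(a,j)$, and the leaf has class 1. Let $y^a$ be the smallest input in it. Then $g(y^a)=1$, and $y^a$ has at most $\rho$ ones among the $v$-attributes, none of them belonging to $a$. Call a line $\ell$ through $a$ *bad for $a$* if $y^a$ has $v_{b,i}=1$ for some $b\in\ell$ and some $i$. At most $\rho$ lines are bad for $a$.

For a line $\ell$, leave the $u_{b,i}$ with $b\in\ell$ free, and fix the other attributes as in the elements $\beta(\ell,j)$. Again take a leaf of depth at most $\rho$. Its smallest input lies below some $\beta(\ell,j)$, so the leaf has class 0. Let $y^\ell$ be its largest input. Then $g(y^\ell)=0$. Call a point $a\in\ell$ *bad for $\ell$* if $y^\ell$ has $u_{a,i}=0$ for some $i$. At most $\rho$ points are bad for $\ell$.

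There are $q^3>2\rho q^2$ pairs with $a\in\ell$. So in some pair neither member is bad for the other. For this pair, a comparison of the $x$-, $u$- and $v$-attributes gives $y^a\le y^\ell$. This contradicts the monotonicity of $g$. □

## 7 Discussion

We have determined the worst-case cost of passing from a quasi-monotone to a monotone tree. The answer is exact for depth. For size it is tight up to a constant factor in the exponent, and for a fixed number of attributes up to an additive constant in the exponent. The lower bounds apply to the smallest monotone tree for the data. They therefore hold for every repair algorithm, and equally for every algorithm that induces a monotone tree directly. The comparable sizes observed in [12] cannot be guaranteed in general.

Some gaps remain. For $s=2^d$, the base of the exponential in Theorem 1 is only known to lie between $(3/2)^{1/4}$ and 2. For two classes, the exponent in Theorem 2 lies between $\lfloor n/2\rfloor-2$ and $n/2$, and our constants $c_n$ are extremely small. Finally, we have not determined the worst case for datasets of size polynomial in $s$. Theorem 3 shows that it is at least $2^{\Omega(s^{1/3})}$.
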